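\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\nog}{\mathrm{nogame}}
\newcommand{\TW}{\mathrm{TWAP}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\osc}{osc}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{\bf Amplification of Periodic Trading by Front-Runners:\\ Sharp Bounds in the Major-Minor Liquidation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vskip 10pt
\noindent
In the mean-field liquidation game of Chen, Wu, Xu and Zhang, minor traders front-run a major trader who tracks a periodic target. For a cosine target this is known to reduce the amplitude of the price oscillation. We ask what happens for an arbitrary periodic target, working with the periodic component of the deterministic open-loop equilibrium and allowing $M$ classes of minor traders. Every harmonic of the price is damped. Nevertheless, in every market and for every period, interaction increases the peak-to-trough amplitude for some sell-only target. The supremum of the amplification factor over markets and targets is exactly $2M+1$, hence $3$ in the original game. If $M$ is unrestricted and the holding horizons of the minor traders differ by a factor of at most $e^L$, the supremum is $L/\pi+\mathcal{O}(1)$. We also find the sharp constants for the major trader's rate and, when $M=1$, for the aggregate rate. Finally, the price oscillation under a TWAP target is damped at every period if and only if no minor trader's horizon exceeds an explicit threshold. The threshold depends only on the major trader's parameters.

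\vskip 15pt\noindent{\bf Keywords}: Periodic trading; Predatory trading; Price overshooting; Optimal liquidation; Mean-field game.

\section{Introduction}

\paragraph{Motivation.}
Trading activity pulses at fixed intervals of clock time, in equities \citep{wu} and in cryptocurrencies \citep{kim}. \citet{chen} model this with a major trader who tracks a periodic schedule and a continuum of minor traders who anticipate her. They measure periodicity by the amplitude, which is half the distance from peak to trough, and they conclude that strategic interaction smooths the market. For a cosine schedule, they prove that it lowers the amplitudes of the price and of the major trader's rate. For time-weighted (TWAP) and volume-weighted schedules, and for the aggregate trading rate, their evidence is numerical.

A cosine has one harmonic, whereas a schedule made of discrete slices has infinitely many. Front-running shifts each harmonic by a different phase, so weaker harmonics can add up to a higher peak. This raises a question: \emph{can front-runners make the oscillation larger, and if so, by how much and in which markets?}

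\paragraph{Our work and contributions.}
We answer this question for the periodic component of the deterministic open-loop equilibrium. We keep the linear price impact and quadratic costs of \citet{chen}, and we allow $M$ classes of minor traders. Their game is the case $M=1$. No smallness condition is placed on the parameters.

First, we find the worst case. In every market and for every period, some smooth sell-only target has a larger price amplitude with interaction than without. The ratio is always below $2M+1$, and no smaller constant works for all markets (Theorem~\ref{thm:main}). For TWAP targets, in the limit of a long period, the sharp constant is $M+1$.

Second, we show that large amplification requires diversity. If the holding horizons of the minor traders differ by a factor of at most $e^L$, the worst ratio over all $M$ lies between $1+L/\pi$ and $17+L/\pi$ (Theorem~\ref{thm:log}).

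Third, we treat trading rates. The sharp constant for the major trader's rate is $3$ for every $M$. For the aggregate rate with $M=1$ it is $\max\{3,4\ell-1\}$, where $\ell$ is the ratio of the major to the minor permanent impact (Theorem~\ref{thm:rates}).

Fourth, we characterize the markets in which the price amplitude under TWAP is damped at every period. The condition is one explicit inequality for each class, and it does not involve the permanent impacts of the minor traders. The same condition gives damping for all symmetric single-peaked targets, and it is equivalent to the absence of price rebounds in the periodic regime under sell-only targets (Theorem~\ref{thm:twap}). The cost parameters used in the experiments of \citet{chen} violate it.

\paragraph{Related literature.} Three lines of work bear on these results.\vspace{.5em}

\noindent\underline{Mean-field liquidation games.}
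The model descends from \citet{cl}, \citet{hjn} and \citet{fghp}. Heterogeneous traders appear in \citet{cl}, \citet{cwx} and \citet{lr}. The closest results are Propositions~4 and~5 of \citet{chen}, which compare amplitudes for one class and a cosine target. We know of no earlier bound on the amplitude ratio for general targets.\vspace{.5em}

\noindent\underline{Predatory trading.}
\citet{bp} discovered that predators can push the price beyond its final level during a liquidation. Whether strategic traders prey on a predictable order or supply liquidity to it is studied by \citet{clv}, \citet{ss} and \citet{bctv}. Under transient impact, \citet{strehle} finds that order anticipation typically causes no overshooting, and \citet{fb} observe numerically that competition dampens price swings around an index reconstitution. Overshooting is thus a known phenomenon. Our contribution on this point is an exact criterion for it, and a sharp bound on its size, in the present game.\vspace{.5em}

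\noindent\underline{Peak gains and comparison inequalities.}
It is classical that the peak gain of a linear filter is the $L^1$ norm of its kernel. \citet{bd} bound this gain by $2n+1$ times the mean-square gain for stable causal discrete-time systems of order $n$. Our filter is not causal and generically has order $2M+2$, and the constant $2M+1$ comes from the structure of the game. To exploit that structure we borrow the eigenvector formula for rank-one perturbations of diagonal matrices \citep{golub}. The proof of Theorem~\ref{thm:twap} uses the idea of \citet{anderson} that a random shift cannot concentrate a symmetric unimodal distribution. The main step is to show that the equilibrium acts through such shifts.

\paragraph{Organization and notations.}
Section~\ref{sec:model} describes the game. Section~\ref{sec:bounds} states the amplification bounds, and Section~\ref{sec:twap} states the criterion for damping. Section~\ref{sec:example} gives a numerical example. All proofs are in Section~\ref{sec:proofs}.

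For a bounded function $x$ we write $\osc x=\sup x-\inf x$, and $\A[x]=\frac12\osc x$ is its amplitude. For an integrable function or a finite measure $\kappa$ on $\R$ we write $\hat\kappa(s)=\int e^{-st}\kappa(\dif t)$, $s\in i\R$. For real $z\neq0$ we use the probability density
\begin{equation}\label{eq:ez}
e_z(t)=|z|e^{zt}\mathbf{1}_{\{zt<0\}},\qquad \hat e_z(s)=\frac{z}{z-s}.
\end{equation}

\section{The Liquidation Game and Its Periodic Component}\label{sec:model}

\subsection{A Major Trader and Several Classes of Minor Traders}

Index $0$ denotes the major trader, and $j=1,\dots,M$ denotes a class of minor traders. Each class is a continuum. A \emph{market} is a collection of positive numbers $(a_j,\phi_j,\lambda_j)_{j=0}^M$, which are the temporary impacts, risk penalties and permanent impacts. The size of class $j$ is absorbed in $\lambda_j$.

A trader with index $j$ starts from a deterministic inventory $q_j$ and chooses an adapted square-integrable rate $v^j=\dif Q^j/\dif t$ with $Q^j_T=0$. Let $\bar v^j$ be the average rate in class $j$. The price is a Brownian motion with drift $\lambda_0v^0+\mu$, where $\mu=\sum_{j\geq1}\lambda_j\bar v^j$. Given a deterministic target $R$, the traders minimize
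\begin{align*}
J^0&=\E\int_0^T\Big[a_0(v^0_t)^2+\phi_0(Q^0_t-R_t)^2-(Q^0_t-R_t)\mu_t\Big]\dif t,\\
J^j&=\E\int_0^T\Big[a_j(v^j_t)^2+\phi_j(Q^j_t)^2-Q^j_t(\lambda_0v^0_t+\mu_t)\Big]\dif t,\qquad j\geq1.
\end{align*}
Put
\[
\beta_j=\frac{\lambda_j}{2a_j},\qquad \theta_j=\sqrt{\phi_j/a_j},\qquad u_j=\lambda_jQ^j,\qquad S=\sum_{j=0}^Mu_j .
\]
Any positive values of $\beta_j$ and $\theta_j$ can occur, even when the $\lambda_j$ are prescribed. We call $1/\theta_j$ the \emph{holding horizon} of class $j$. We write $\theta_{\min}$ and $\theta_{\max}$ for the smallest and largest of $\theta_1,\dots,\theta_M$.

Against deterministic opponents, each trader minimizes the expectation of a deterministic, strictly convex functional of her own path. Its Euler--Lagrange equation therefore characterizes the best response among all adapted strategies. Hence the deterministic open-loop Nash equilibria are the solutions of
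\begin{equation}\label{eq:ode}
\begin{aligned}
\theta_0^2u_0-u_0''&=\theta_0^2\lambda_0R+\beta_0(S-u_0)',\\
\theta_j^2u_j-u_j''&=\beta_jS',\qquad j=1,\dots,M,
\end{aligned}
\end{equation}
with $u_j(0)=\lambda_jq_j$ and $u_j(T)=0$. Solutions are understood to be $C^1$ with absolutely continuous derivatives. Up to an additive constant, $S$ is the expected price. For $M=1$, \eqref{eq:ode} is the system in Section~3.4.2 of \citet{chen}.

\subsection{Periodic Targets}

\begin{defn}[Periodic Targets]
A periodic target with period $\tau=T/n$ has the form $R_t=q_0(1-t/T)+\tilde R_t$, where $q_0>0$ and $\tilde R$ is piecewise $C^1$, $\tau$-periodic and zero on $\tau\mathbb{Z}$. It is
\begin{enumerate}
\item[(i)] \emph{sell-only} if $R$ is nonincreasing;
\item[(ii)] \emph{symmetric single-peaked} if, on a period centered at some $t_0$, we have $-\dif R=c\,\delta_{t_0}+\rho(|t-t_0|)\dif t$ with $c\geq0$ and $\rho$ nonincreasing;
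\item[(iii)] a \emph{TWAP target} if $-\dif\tilde R=\Delta\big(\sum_{m\in\mathbb{Z}}\delta_{m\tau}-\dif t/\tau\big)$, where $\Delta=q_0/n$.
\end{enumerate}
\end{defn}

Both the TWAP and the cosine targets of \citet{chen} are symmetric single-peaked. The next proposition adapts their Theorem~4 to our setting. It shows that the periodic solution describes the finite-horizon game away from the two ends of the trading interval.

\begin{prop}[Periodic Component]\label{prop:periodic}
For every market and periodic target, the boundary value problem \eqref{eq:ode} has a unique solution $u$. The system with $\tilde R$ in place of $R$ has a unique $\tau$-periodic solution $u^\per$. Moreover,
\[
u_0=\lambda_0q_0\Big(1-\frac tT\Big)+u_0^\per+y_0,\qquad u_j=-\frac{\beta_j\lambda_0q_0}{\theta_j^2T}+u_j^\per+y_j\quad(j\geq1),
\]
where $|y(t)|+|y'(t)|\leq C(e^{-ct}+e^{-c(T-t)})$. The constants $C,c>0$ do not depend on $n$ when the market, $\tau$, $\tilde R$, $q_0/T$ and $q_1,\dots,q_M$ are fixed.
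\end{prop}

The proof is given in Section~\ref{proof:periodic}.

Write $S^\per=\sum_ju_j^\per$. As in \citet{chen}, the benchmark is the major trader acting alone. Its periodic price component $S^\nog$ is the periodic solution of $\theta_0^2x-x''=\theta_0^2\lambda_0\tilde R$, that is,
\begin{equation}\label{eq:nogame}
S^\nog=\lambda_0f_0*\tilde R,\qquad f_0(t)=\tfrac12\theta_0e^{-\theta_0|t|}.
\end{equation}
Define
\begin{equation}\label{eq:H}
g(s)=\sum_{j=1}^M\frac{\beta_js}{\theta_j^2-s^2},\qquad g_0(s)=\frac{\beta_0s}{\theta_0^2-s^2},\qquad H=\frac1{1-g(1+g_0)} ,
\end{equation}
and write $g(i\omega)=i\gamma(\omega)$ and $g_0(i\omega)=i\gamma_0(\omega)$. The functions $\gamma$ and $\gamma_0$ are odd, and they are positive for $\omega>0$.

\begin{prop}[Damping of Harmonics]\label{prop:harmonics}
At each frequency $\omega\in(2\pi/\tau)\mathbb{Z}$, the Fourier coefficient of $S^\per$ is $H(i\omega)$ times that of $S^\nog$. Moreover,
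\[
|H(i\omega)|^{-2}=(1+\gamma\gamma_0)^2+\gamma^2>1\qquad\text{for }\omega\neq0 .
\]
\end{prop}

This is the cosine calculation of \citet{chen}, applied to each harmonic; see Section~\ref{proof:periodic}. It shows that interaction always reduces the variance of the periodic price component over a period.

\section{Sharp Bounds on Amplification}\label{sec:bounds}

\subsection{Amplification of the Price}

For a given market, define
\[
\Lambda=\sup\frac{\A[S^\per]}{\A[S^\nog]},\qquad
\Lambda_\TW=\lim_{\tau\to\infty}\frac{\A[S^\per]}{\A[S^\nog]}\bigg|_{\text{TWAP target of period }\tau}.
\]
The supremum is over all periods and all periodic targets with $\A[S^\nog]>0$.

\begin{thm}[Sharp Amplification Constant]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] In every market and for every period, some smooth, strictly decreasing periodic target satisfies $\A[S^\per]>\A[S^\nog]$. The value of $\Lambda$ is unchanged if only smooth, strictly decreasing targets are allowed.
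\item[(ii)] In every market with $M$ classes, the limit $\Lambda_\TW$ exists and
\[
1\leq2\Lambda_\TW-1\leq\Lambda<2M+1 .
\]
\item[(iii)] Over all markets with $M$ classes, $\sup\Lambda=2M+1$ and $\sup\Lambda_\TW=M+1$.
\end{enumerate}
\end{thm}

The proof is given in Section~\ref{proof:main}. It writes $S^\per-S^\nog$ as a signed combination of exponential averages of past and future values of $S^\nog$. The absolute weights sum to less than $2M$, however strongly the major trader reacts.

\begin{rmk}
The markets that we use in (iii) have strong interaction. For $M=1$ they lie outside the weak interaction condition in Assumption~1 of \citet{chen}. Parts (i) and (ii) hold whether or not that condition is met.
\end{rmk}

The next result replaces the number of classes by the spread of their horizons.

\begin{thm}[Logarithmic Law]\label{thm:log}
Let $L>0$. Every market with $\theta_{\max}/\theta_{\min}\leq e^L$ satisfies
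\[
\Lambda\leq\frac L\pi+17,
\]
whatever the number of classes. Some market with $\theta_{\max}/\theta_{\min}\leq e^L$ satisfies $\Lambda>1+L/\pi$ and $\Lambda_\TW>1+L/(2\pi)$.
\end{thm}

Thus amplification is unbounded, but only through a widening range of horizons. Adding traders within a fixed range has a bounded effect. The proof is given in Section~\ref{proof:log}.

\subsection{Amplification of the Trading Rates}

The periodic part of the major trader's rate is $v^{\mathrm{Mj}}=(u_0^\per)'/\lambda_0$, and its benchmark is $v^\nog=(S^\nog)'/\lambda_0$. For $M=1$, the periodic part of the aggregate rate of \citet{chen} is $v^{\mathrm{agg}}=v^{\mathrm{Mj}}+(u_1^\per)'/\lambda_1$.

\begin{thm}[Trading Rates]\label{thm:rates}
\leavevmode
\begin{enumerate}
\item[(i)] For every market and periodic target, $\A[v^{\mathrm{Mj}}]\leq3\,\A[v^\nog]$. The constant is optimal for each $M$.
\item[(ii)] Let $M=1$ and $\ell=\lambda_0/\lambda_1$. For every periodic target,
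\[
\A[v^{\mathrm{agg}}]\leq\max\{3,4\ell-1\}\,\A[v^\nog].
\]
The constant is optimal among markets with the given $\ell$.
\item[(iii)] Let $M=1$. If $\ell\leq2$, interaction damps every harmonic of the aggregate rate. If $\ell>2$, then a cosine target of any given period has $\A[v^{\mathrm{agg}}]>\A[v^\nog]$ once $\phi_0$ is large enough.
\end{enumerate}
\end{thm}

The experiments of \citet{chen} use $\ell=2$, the boundary case in (iii). The proof is given in Section~\ref{proof:rates}.

\section{When Front-Running Stabilizes the Price}\label{sec:twap}

By Theorem~\ref{thm:main}(i), no market damps all targets. We now determine the markets that damp the standard ones. Define
\begin{equation}\label{eq:thetapm}
\theta_\pm=\tfrac12\Big(\sqrt{\beta_0^2+4\theta_0^2}\pm\beta_0\Big),\quad\text{so that}\quad\theta_0^2+\beta_0s-s^2=(\theta_+-s)(\theta_-+s)
\end{equation}
and $0<\theta_-<\theta_0<\theta_+$.

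\begin{thm}[Criterion for Damping]\label{thm:twap}
For every market, the following are equivalent.
\begin{enumerate}
\item[(a)] $\theta_{\min}\geq\theta_-$, that is,
\begin{equation}\label{eq:criterion}
\frac{\phi_j}{a_j}+\frac{\lambda_0}{2a_0}\sqrt{\frac{\phi_j}{a_j}}\geq\frac{\phi_0}{a_0},\qquad j=1,\dots,M.
\end{equation}
\item[(b)] $\A[S^\per]\leq\A[S^\nog]$ for all symmetric single-peaked targets of all periods.
\item[(c)] $\A[S^\per]\leq\A[S^\nog]$ for TWAP targets of all periods.
\item[(d)] $\A[S^\per]\leq\lambda_0\A[\tilde R]$ for all periodic targets of all periods.
\item[(e)] The price path $S^\per_t-\lambda_0q_0t/T$ is nonincreasing for all sell-only periodic targets of all periods.
\end{enumerate}
If (a) holds, then $\Lambda_\TW=1$. Otherwise $\Lambda_\TW>1$, so every TWAP target with a sufficiently long period is amplified.
\end{thm}

The proof is given in Section~\ref{proof:twap}.

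The impacts $\lambda_1,\dots,\lambda_M$ do not appear in \eqref{eq:criterion}. A population whose horizons are all at most $1/\theta_-$ damps TWAP however large it is. A single class with a longer horizon, however small, makes the price overshoot and rebound after each slice when the slices are far enough apart.

\section{A Numerical Example}\label{sec:example}

The values in this section are rounded, and no proof depends on them. \citet{chen} take $M=1$, $a_0=a_1=0.001$, $\phi_0=0.1$, $\phi_1=0.01$, $\lambda_0=0.01$ and $\lambda_1=0.005$. These parameters satisfy their weak interaction condition. For their cosine target, Proposition~\ref{prop:harmonics} gives the price ratio $|H(2\pi i)|\approx0.89$, in agreement with their reported amplitudes $0.001020$ and $0.001141$.

Here $\theta_1\approx3.16$ and $\theta_-\approx7.81$, so \eqref{eq:criterion} fails. The poles $z$ of $H$ are the roots of $s^4+2.5s^3-122.5s^2-250s+1000$. They are listed below with the weights $r_z$ of Lemma~\ref{lem:spectral}.
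\begin{center}
\begin{tabular}{c|rrrr}
$z$&$-10.874$&$-4.224$&$2.067$&$10.531$\\\hline
$r_z$&$-0.099$&$-0.247$&$0.385$&$-0.039$
\end{tabular}
\end{center}
Formulas \eqref{eq:Lambda} and \eqref{eq:slow} below give $\Lambda\approx1.69$ and $\Lambda_\TW\approx1.07$. The market that damps the cosine by about $11\%$ therefore amplifies a slow TWAP by about $7\%$, and the worst sell-only targets by about $69\%$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Propositions~\ref{prop:periodic} and~\ref{prop:harmonics}}\label{proof:periodic}

We use an energy argument. A related monotonicity argument gives uniqueness in the finite-player game of \citet{sz}. Let $y$ be a real solution of \eqref{eq:ode} with $R=0$, and put $Y=\sum_jy_j$. Then
\[
\frac{\dif}{\dif t}\bigg[\sum_{j=0}^M\frac{y_jy_j'}{\beta_j}+\frac{Y^2-y_0^2}2\bigg]=\sum_{j=0}^M\frac{(y_j')^2+\theta_j^2y_j^2}{\beta_j}.
\]
Hence $y\equiv0$ in each of three cases: $y(0)=y(T)=0$; $y$ is periodic; or $y(0)=0$ and $(y,y')$ tends to zero at $+\infty$ or at $-\infty$.

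The first case gives unique solvability of the linear boundary value problem. The second shows that the matrix $\bm A$ of the first-order system for $(y,y')$ has no eigenvalue on $i\R$. Thus $\bm I-e^{\bm A\tau}$ is invertible, and $u^\per$ exists and is unique. By variation of constants, $u^\per$ depends continuously in $C^1$ on the parameters of the market.

The third case shows that $(y,y')\mapsto y$ is injective on the stable subspace and on the unstable subspace of $\bm A$. Their dimensions sum to $2M+2$, so both restrictions are isomorphisms onto $\R^{M+1}$.

Direct substitution shows that the remainder $y$ in Proposition~\ref{prop:periodic} solves the homogeneous system. Its boundary values do not depend on $n$. Write $(y,y')(t)=e^{\bm At}\xi+e^{\bm A(t-T)}\eta$ with $\xi$ stable and $\eta$ unstable. The map $(\xi,\eta)\mapsto(y(0),y(T))$ is invertible for every $n$, and it converges to an isomorphism as $n\to\infty$. So $\xi$ and $\eta$ are bounded in $n$, which proves Proposition~\ref{prop:periodic}.

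Now take Fourier coefficients at $s=i\omega$, and denote them by the same letters as the functions. The equations of the minor traders give $\sum_{j\geq1}u_j^\per=gS^\per$. The equation of the major trader gives $u_0^\per=S^\nog+g_0gS^\per$. Adding them yields
\begin{equation}\label{eq:mult}
S^\per=HS^\nog,\qquad u_0^\per=(1-g)HS^\nog,\qquad\sum_{j\geq1}u_j^\per=gHS^\nog .
\end{equation}
Since $1/H(i\omega)=1+\gamma\gamma_0-i\gamma$, Proposition~\ref{prop:harmonics} follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

We first put $H$ in a form that reveals its poles. Let
\begin{equation}\label{eq:h}
h(s)=\frac{g_0}{1+g_0}=\frac{\beta_0s}{(\theta_+-s)(\theta_-+s)},\qquad1-h(s)=\frac{\theta_0^2-s^2}{(\theta_+-s)(\theta_-+s)},
\end{equation}
and let $F=g+h$. Then
\begin{equation}\label{eq:F}
H=\frac{1-h}{1-F}=1+\frac g{1-F},\qquad F(s)=\sum_{i=1}^{2M+2}\frac{c_i}{d_i-s}.
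\end{equation}
The first $2M$ terms of the sum form $g$. They have $d_i=\pm\theta_j$ and $c_i=\beta_j/2$. The last two form $h$. They have $d_i=\pm\theta_\pm$ and $c_i=\beta_0\theta_\pm/(\theta_++\theta_-)$. Some of the $d_i$ may coincide.

All $c_i$ are positive. Therefore every $d_i$ is a simple pole of $F$, the sign of $\operatorname{Im}F(s)$ is that of $\operatorname{Im}s$, and $F'>0$ on the real line away from the poles. Also $F(0)=0$. It follows that the set
\[
Z=\{z:F(z)=1\}
\]
consists of real, nonzero, simple roots.

For $z\in Z$ define the vector
\[
x_z=\frac1{\sqrt{F'(z)}}\bigg(\frac{\sqrt{c_i}}{d_i-z}\bigg)_{i=1}^{2M+2}.
\]
Let $\bm\Pi$ be the projection onto the first $2M$ coordinates. Let $\bm B$ send the pair of coordinates $(\xi_+,\xi_-)$ belonging to $\pm\theta_j$ to $(-\xi_-,-\xi_+)$ for each $j\geq1$, and send the last two coordinates to zero. The matrix $\bm B$ is symmetric and has norm one.

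\begin{lemma}\label{lem:spectral}
Put $r_z=g(z)/(zF'(z))$ and $\kappa=\sum_{z\in Z}r_ze_z$. Then $H=1+\hat\kappa$ and $\int\kappa=0$. The vectors $x_z$ are orthonormal, and
\begin{equation}\label{eq:B}
\langle x_z,\bm Bx_w\rangle=\frac{g(z)+g(w)}{(z+w)\sqrt{F'(z)F'(w)}}\qquad(z,w\in Z,\ z+w\neq0).
\end{equation}
Moreover, $|r_z|\leq1$ for each $z$, and $\sum_{z\in Z}|r_z|<2M$.
\end{lemma}

\begin{proof}
The rational function $K=g/(s(1-F))$ is regular at $0$ and at the poles of $F$, and it is $\mathcal{O}(s^{-2})$ at infinity. Hence $K=\sum_zr_z/(z-s)$ and $\sum_zr_z=0$. By \eqref{eq:ez},
\[
H-1=sK=\sum_zr_z(\hat e_z-1)=\hat\kappa .
\]
The sum $\sum_ic_i/((d_i-z)(d_i-w))$ equals $F'(z)$ if $w=z$. Otherwise it equals $(F(z)-F(w))/(z-w)=0$. This is orthonormality. Formula \eqref{eq:B} follows by multiplying the identity
\[
\frac1{(\theta_j-z)(\theta_j+w)}+\frac1{(\theta_j+z)(\theta_j-w)}=\frac2{z+w}\bigg(\frac z{\theta_j^2-z^2}+\frac w{\theta_j^2-w^2}\bigg)
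\]
by $\beta_j/2$ and summing over $j$.

Taking $w=z$ gives $r_z=\langle x_z,\bm Bx_z\rangle$. Since $z\neq0$, the two coordinates in each pair have different absolute values, so $2|\xi_+\xi_-|<\xi_+^2+\xi_-^2$. Thus $|r_z|<|\bm\Pi x_z|^2\leq1$. By Bessel's inequality, $\sum_z|\bm\Pi x_z|^2\leq\operatorname{tr}\bm\Pi=2M$.
\end{proof}

The next lemma is a periodic version of the classical formula for the peak gain.

\begin{lemma}\label{lem:gain}
Let $\varphi\in L^1(\R)$. Every continuous periodic $x$ satisfies $\A[x+\varphi*x]\leq(1+\|\varphi\|_1)\A[x]$. Let $C_\tau$ be the supremum of $\A[x+\varphi*x]/\A[x]$ over smooth nonzero $\tau$-periodic $x$ of mean zero. Then $C_\tau\to1+\|\varphi\|_1$ as $\tau\to\infty$, and $C_\tau>1$ whenever $\hat\varphi(2\pi i/\tau)\neq0$.
\end{lemma}

\begin{proof}
For the upper bound, subtract a constant from $x$ so that $\|x\|_\infty=\A[x]$.

For the lower bound, consider functions with $x(t+\tau/2)=-x(t)$. They have mean zero, their amplitude is their supremum norm, and the class is preserved by convolution. With $\varphi_\tau(t)=\sum_m(-1)^m\varphi(t+m\tau/2)$ we have
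\[
(x+\varphi*x)(0)=x(0)+\int_{-\tau/4}^{\tau/4}\varphi_\tau(t)x(-t)\dif t .
\]
On $(-\tau/4,\tau/4)$ choose $x$ smooth and compactly supported, with $|x|\leq1$, $x(0)=1$, and $x(-t)$ close in measure to the sign of $\varphi_\tau(t)$. This gives $C_\tau\geq1+\int_{-\tau/4}^{\tau/4}|\varphi_\tau|$. The integral tends to $\|\varphi\|_1$ as $\tau\to\infty$. It is also at least $|\hat\varphi(2\pi i/\tau)|$, because $\hat\varphi(2\pi i/\tau)=\int_{-\tau/4}^{\tau/4}\varphi_\tau(t)e^{-2\pi it/\tau}\dif t$.
\end{proof}

We now prove the theorem in three steps.

\underline{Step 1: general targets.} By Lemma~\ref{lem:spectral}, $S^\per=S^\nog+\kappa*S^\nog$. Let $x$ be smooth and $\tau$-periodic. Take $\tilde R=\varepsilon(x-x''/\theta_0^2)+\text{const}$, with the constant chosen so that $\tilde R_0=0$. Then $S^\nog=\varepsilon\lambda_0x+\text{const}$, and $R$ is strictly decreasing for small $\varepsilon>0$. By Proposition~\ref{prop:harmonics}, $\hat\kappa(i\omega)\neq0$ for $\omega\neq0$. Lemmas~\ref{lem:spectral} and~\ref{lem:gain} now give (i), together with
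\begin{equation}\label{eq:Lambda}
\Lambda=1+\|\kappa\|_1\leq1+\sum_{z\in Z}|r_z|<2M+1 .
\end{equation}

\underline{Step 2: TWAP targets.} Put
\[
f=f_0+\kappa*f_0,\qquad U(t)=\int_{-\infty}^tf,\qquad U_0(t)=\int_{-\infty}^tf_0,\qquad k(t)=\int_{-\infty}^t\kappa .
\]
The functions $f$ and $k$ are continuous and decay exponentially at $\pm\infty$. We have $\hat k=K$, $U=U_0+k*f_0$, $U(-\infty)=0$ and $U(+\infty)=1$. By \eqref{eq:nogame}, $S^\per=\lambda_0f*\tilde R$. For a TWAP target this reads
\begin{equation}\label{eq:drift}
(S^\per)'(t)=-\lambda_0\Delta\bigg(\sum_{m\in\mathbb{Z}}f(t+m\tau)-\frac1\tau\bigg).
\end{equation}
Hence $-S^\per_t/(\lambda_0\Delta)=U(t)-t/\tau+\text{const}+o(1)$, uniformly for $|t|\leq\tau/2$ as $\tau\to\infty$. For $|t|\leq\sqrt\tau$ the term $t/\tau$ is negligible. For the remaining $t$, the value $U(t)-t/\tau$ is within $o(1)$ of $[0,1]\subseteq[\inf U,\sup U]$. Therefore
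\begin{equation}\label{eq:slow}
\frac{\osc S^\per}{\lambda_0\Delta}\to\osc U,\qquad\frac{\osc S^\nog}{\lambda_0\Delta}\to\osc U_0=1,\qquad\Lambda_\TW=\osc U\geq1 .
\end{equation}
Since $k$ vanishes at both ends of the line, $\osc k\leq\|\kappa\|_1/2$. Thus $\Lambda_\TW\leq1+\|\kappa\|_1/2=(1+\Lambda)/2$, which completes (ii).

\underline{Step 3: sharpness.} Fix $\beta_0$ and the parameters of the minor traders, and let $\theta_0\to\infty$. By Fourier inversion,
\[
U(t)=U_0(t)+\frac1{2\pi}\int_\R K(i\omega)\frac{\theta_0^2}{\theta_0^2+\omega^2}e^{i\omega t}\dif\omega,\qquad K(i\omega)=\frac\gamma\omega(1+i\gamma_0)H(i\omega).
\]
Here $\gamma/\omega$ is integrable, $|H|\leq1$, and $|\gamma_0|\leq\beta_0/(2\theta_0)\to0$. Take $t=\theta_0^{-1/2}$, so that $t\to0$ and $U_0(t)\to1$. Since $\osc U\geq U(t)$, dominated convergence gives
\begin{equation}\label{eq:I}
\liminf_{\theta_0\to\infty}\Lambda_\TW\geq1+I(\gamma),\qquad I(\gamma)=\frac1\pi\int_0^\infty\frac\gamma{1+\gamma^2}\frac{\dif\omega}\omega .
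\end{equation}

Now choose $\theta_j=\varrho^{4j}$ and $\beta_j=\varrho\theta_j$ for $j=1,\dots,M$. Fix $b>1$ and consider the $2M$ frequency windows
\[
\omega=y\theta_j/\varrho\quad\text{and}\quad\omega=\varrho\theta_j/y,\qquad y\in[1/b,b].
\]
They are disjoint for large $\varrho$. On either window of class $j$, the $j$-th term of $\gamma$ equals $y/(1+y^2/\varrho^2)$, and the other terms are $\mathcal{O}(\varrho^{-2})$. Hence
\[
\liminf_{\varrho\to\infty}I(\gamma)\geq\frac{2M}\pi\int_{1/b}^b\frac{\dif y}{1+y^2},
\]
and the right side tends to $M$ as $b\to\infty$. So $\sup\Lambda_\TW\geq M+1$. Together with (ii), this proves (iii).\qed

\subsection{Proof of Theorem~\ref{thm:log}}\label{proof:log}

Theorem~\ref{thm:main} used only the diagonal entries in \eqref{eq:B}. The off-diagonal entries prevent nearby roots from all carrying large weights.

\underline{Step 1: roots in one interval.} Let $Z'\subseteq Z$ be a set on which $z$ and $g(z)$ each have a constant sign, and on which $\log|z|$ lies in an interval $[p,p+l]$. We claim that
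\begin{equation}\label{eq:capacity}
m:=\sum_{z\in Z'}|r_z|\leq\frac l{2\pi}+2 .
\end{equation}
For finite measures on $\R$ define
\[
\mathcal{E}(\sigma,\nu)=\iint\sech\Big(\frac{x-y}2\Big)\sigma(\dif x)\nu(\dif y).
\]
This form is positive semidefinite, because $\sech$ has a positive Fourier transform. Let $\sigma=\sum_{z\in Z'}|r_z|\delta_{\log|z|}$ and $\xi=\sum_{z\in Z'}|r_z|^{1/2}x_z$. All the entries \eqref{eq:B} with $z,w\in Z'$ have the same sign. Using $|g(z)|+|g(w)|\geq2|g(z)g(w)|^{1/2}$, we obtain
\[
m=|\xi|^2\geq|\langle\xi,\bm B\xi\rangle|\geq\sum_{z,w\in Z'}|r_z||r_w|\frac{2\sqrt{|zw|}}{|z|+|w|}=\mathcal{E}(\sigma,\sigma).
\]

Let $\nu=\frac1{2\pi}\mathbf{1}_{[p,p+l]}\dif y+\frac12(\delta_p+\delta_{p+l})$. We have $\int_\R\sech(y/2)\dif y=2\pi$. For $x\geq0$ put $\vartheta=\arctan e^{-x/2}\in(0,\pi/4]$. Then
\[
\frac1{2\pi}\int_x^\infty\sech(y/2)\dif y=\frac{2\vartheta}\pi\leq\frac12\sin2\vartheta=\frac12\sech(x/2).
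\]
So the two atoms of $\nu$ make up for the two missing tails, and $\int\sech((x-y)/2)\nu(\dif y)\geq1$ for $x\in[p,p+l]$. This gives $\mathcal{E}(\sigma,\nu)\geq m$.

In $\mathcal{E}(\nu,\nu)$, the density contributes at most $l/(2\pi)$, the cross terms at most $1$, and the atoms at most $1$. By the Cauchy--Schwarz inequality,
\[
m^2\leq\mathcal{E}(\sigma,\sigma)\,\mathcal{E}(\nu,\nu)\leq m\Big(\frac l{2\pi}+2\Big),
\]
which proves \eqref{eq:capacity}.

\underline{Step 2: the upper bound.} Roots with $g(z)=0$ have zero weight and can be ignored. On $Z$ we have $g=1-h$, and by \eqref{eq:h} the function $1-h$ changes sign only at $-\theta_0$, $-\theta_-$, $\theta_0$ and $\theta_+$. These points cut the set $\{\theta_{\min}\leq|s|\leq\theta_{\max}\}$ into at most six intervals, of total logarithmic length at most $2L$. By \eqref{eq:capacity}, the roots in this set have total absolute weight at most $L/\pi+12$.

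The rest of the real line, with the two poles of $h$ removed, consists of at most five intervals. The function $F$ is strictly increasing on each, and it is negative on the rightmost one. So there are at most four further roots, each with $|r_z|\leq1$. By \eqref{eq:Lambda}, $\Lambda\leq L/\pi+17$.

\underline{Step 3: the lower bound.} Take $\theta_j=e^{jL/M}$ and $\beta_j=2L\theta_j/(\pi M)$ for $j=1,\dots,M$. As $M\to\infty$, the Riemann sums $\gamma(\omega)$ converge for each $\omega>0$ to
\[
\gamma_\infty(\omega)=\frac1\pi\int_0^L\sech(x-\log\omega)\dif x\in(0,1).
\]
By Fatou's lemma,
\[
\liminf_{M\to\infty}I(\gamma)\geq I(\gamma_\infty)>\frac1{2\pi}\int_0^\infty\gamma_\infty\frac{\dif\omega}\omega=\frac L{2\pi}.
\]
Choose $M$ large, and then $\theta_0$ large. By \eqref{eq:I}, $\Lambda_\TW>1+L/(2\pi)$. Theorem~\ref{thm:main}(ii) then gives $\Lambda>1+L/\pi$.\qed

\subsection{Proof of Theorem~\ref{thm:rates}}\label{proof:rates}

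For $\ell\geq0$ put $v_\ell=(u_0^\per+\ell\sum_{j\geq1}u_j^\per)'/\lambda_0$. The choice $\ell=0$ gives $v^{\mathrm{Mj}}$, and the choice $M=1$, $\ell=\lambda_0/\lambda_1$ gives $v^{\mathrm{agg}}$. By \eqref{eq:mult} and \eqref{eq:F}, $v_\ell$ is obtained from $v^\nog$ through the multiplier
\[
H_\ell=\big(1+(\ell-1)g\big)H=1+\ell\,\frac g{1-F}+(1-\ell)\frac{gh}{1-F}.
\]

\underline{Step 1: upper bounds.} Suppose first that $g$ and $h$ have no common pole. Then $gh/(s(1-F))$ has poles only in $Z$, and it is $\mathcal{O}(s^{-2})$ at infinity. As in Lemma~\ref{lem:spectral}, we get $H_\ell=1+\hat\kappa_\ell$ with
\[
\kappa_\ell=\sum_{z\in Z}r_z\big(\ell+(1-\ell)h(z)\big)e_z .
\]
For $z\in Z$ we have $g(z)=1-h(z)$, so \eqref{eq:h} gives
\[
|g(z)h(z)|=\frac{\beta_0|z|\,|\theta_0^2-z^2|}{(\theta_+-z)^2(\theta_-+z)^2}\leq\frac{\beta_0|z|(\theta_0^2+z^2)}{(\theta_+-z)^2(\theta_-+z)^2}=|z|h'(z).
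\]
Thus $|r_zh(z)|\leq h'(z)/F'(z)=|(\bm I-\bm\Pi)x_z|^2$. By Bessel's inequality, these numbers sum to at most $2$. Lemma~\ref{lem:gain} gives
\[
\A[v_\ell]\leq\big(1+2M\ell+2|1-\ell|\big)\A[v^\nog].
\]
A common pole is removed by an arbitrarily small change of $\phi_0$. By the continuity noted in Section~\ref{proof:periodic}, the inequality therefore holds in every market. It contains the bounds in (i) and (ii).

\underline{Step 2: sharpness.} Take $M=1$, $\theta_0=\theta_1=1$, $\beta_0=\varrho$ and $\beta_1=\varrho^2$, with $\varrho\to\infty$. There is no common pole, since $\theta_-<1<\theta_+$. Here $h=g/(\varrho+g)$, so $F=1$ is equivalent to $g+g^2/\varrho=1$.

This quadratic equation has two solutions, $G_1\to1$ and $G_2\sim-\varrho$. For each of them, the equation $g(z)=G$ reads $Gz^2+\varrho^2z-G=0$. Its roots are asymptotic to $\varrho^{-2}$ and $-\varrho^2$ for $G_1$, and to $-\varrho^{-1}$ and $\varrho$ for $G_2$. At such a root, $F'=(2-G)g'$ and $zg'/g=(1+z^2)/(1-z^2)$. The weight of $e_z$ in $\kappa_\ell$ is therefore
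\[
\frac{1-z^2}{1+z^2}\cdot\frac{1+(\ell-1)G}{2-G}.
\]
The absolute values of the four weights tend to $\ell$, $\ell$, $|1-\ell|$ and $|1-\ell|$. Each $e_z$ has mass $1-o(1)$ on the set $\{t:\varrho^{-1}<-zt<\varrho\}$, and these four sets are disjoint for large $\varrho$. Hence $\|\kappa_\ell\|_1\to2\ell+2|1-\ell|$.

A smooth periodic function of mean zero has a periodic primitive. By Step~1 of Section~\ref{proof:main}, it is therefore a positive multiple of $v^\nog$ for some sell-only target. Lemma~\ref{lem:gain} now shows that the constant $1+2\ell+2|1-\ell|=\max\{3,4\ell-1\}$ is optimal. For (i) with $M>1$, split the single class into $M$ equal parts, which leaves $g$ unchanged.

\underline{Step 3: harmonics.} For $\omega>0$,
\[
|H_\ell(i\omega)|^2=\frac{1+(\ell-1)^2\gamma^2}{(1+\gamma\gamma_0)^2+\gamma^2}.
\]
So $|H_\ell(i\omega)|-1$ has the sign of $\ell(\ell-2)-2\gamma_0/\gamma-\gamma_0^2$. This is negative if $0<\ell\leq2$. If $\ell>2$, it is positive for large $\phi_0$, because $\gamma_0\to0$ as $\phi_0\to\infty$. This proves (iii).\qed

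\subsection{Proof of Theorem~\ref{thm:twap}}\label{proof:twap}

Recall that $S^\per=\lambda_0f*\tilde R$ and $S^\nog=\lambda_0f_0*\tilde R$. The main step is to show that, under (a), $f$ is obtained by cutting $f_0$ into symmetric pieces and shifting each piece at random.

We use three standard facts \citep[Chapters~1 and~3]{ssv}. A product of completely monotone functions is completely monotone. If $D\geq0$ and $D'$ is completely monotone, then $e^{-\alpha D}$ is completely monotone for every $\alpha>0$. A bounded completely monotone function on $(0,\infty)$ is the Laplace transform of a finite positive measure on $[0,\infty)$.

\begin{lemma}\label{lem:levy}
Suppose that $\theta_{\min}\geq\theta_-$. There are probability measures $\nu_\alpha$ on $\R$, and positive mixtures $G_\alpha$ of centered Gaussian densities, each of finite mass, such that
\[
f_0=\int_0^\infty G_\alpha\dif\alpha,\qquad f=\int_0^\infty G_\alpha*\nu_\alpha\dif\alpha .
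\]
\end{lemma}

\begin{proof}
\underline{Step 1: a factorization.} Let $\mathcal{S}$ be the class of rational functions $\sum_{i=1}^rb_i/(x+\xi_i)$ with $r\geq1$, $b_i>0$ and $0<\xi_1<\dots<\xi_r$. Call the $\xi_i$ the nodes. By inspecting the signs of the residues, $\mathcal{S}$ is also the class of functions
\[
C\,\frac{\prod_{i=1}^{r-1}(x+\zeta_i)}{\prod_{i=1}^r(x+\xi_i)},\qquad C>0,\quad0<\xi_1<\zeta_1<\xi_2<\dots<\zeta_{r-1}<\xi_r .
\]
Merge classes with equal horizons, and order them so that $\theta_1<\dots<\theta_M$. The function $E(x)=\sum_{j\geq1}\beta_j/(x+\theta_j^2)$ belongs to $\mathcal{S}$, and $g(s)=sE(-s^2)$. Denote its zeros by $-\zeta_1,\dots,-\zeta_{M-1}$. We claim that
\begin{equation}\label{eq:factor}
\frac{E(x)}{x+\theta_0^2}=E_1(x)E_2(x),
\end{equation}
where $E_1\in\mathcal{S}$ has its nodes in $[\theta_-^2,\theta_0^2]$ and $E_2\in\mathcal{S}$ has its nodes in $[\theta_0^2,\infty)$.

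Let $p$ be the number of $j\geq1$ with $\theta_j<\theta_0$. If $p=0$, take $E_2=E$. If $p=M$, take $E_1=E$. Otherwise, the left side of \eqref{eq:factor} is a positive multiple of
\[
\frac{\prod_{j=1}^{p-1}(x+\zeta_j)}{\prod_{j=1}^p(x+\theta_j^2)}\cdot\frac{x+\zeta_p}{x+\theta_0^2}\cdot\frac{\prod_{j=p+1}^{M-1}(x+\zeta_j)}{\prod_{j=p+1}^M(x+\theta_j^2)}.
\]
Attach the middle factor to the first factor if $\zeta_p<\theta_0^2$, and to the last factor if $\zeta_p>\theta_0^2$. If $\zeta_p=\theta_0^2$, it equals one. In each case the zeros and poles of both resulting factors interlace, which proves \eqref{eq:factor}.

Put
\[
\psi(s)=s(\theta_+-s)(\theta_-+s)E_1(-s^2),\qquad D=\frac1{E_2},\qquad N(x)=\frac{\theta_0^2D(x)}{x+\theta_0^2}.
\]
By \eqref{eq:thetapm} and \eqref{eq:factor}, $g(1+g_0)=\psi(s)/D(-s^2)$. Since $\hat f=H\hat f_0$,
\begin{equation}\label{eq:resolvent}
\hat f_0(i\omega)=\frac{N(\omega^2)}{D(\omega^2)},\qquad\hat f(i\omega)=\frac{N(\omega^2)}{D(\omega^2)-\psi(i\omega)} .
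\end{equation}

\underline{Step 2: the shifts.} The function $\psi$ is a positive combination of terms
\begin{align*}
\frac{s(\theta_+-s)(\theta_-+s)}{\eta^2-s^2}=s&+\frac{(\theta_+-\eta)(\theta_-+\eta)}{2\eta}\big(\hat e_\eta(s)-1\big)\\
&+\frac{(\theta_++\eta)(\eta-\theta_-)}{2\eta}\big(\hat e_{-\eta}(s)-1\big),
\end{align*}
where $\eta^2$ is a node of $E_1$. Both coefficients are nonnegative, because $\theta_-\leq\eta\leq\theta_0<\theta_+$. So $\psi$ is the exponent of a compound Poisson process with drift. Its law $\nu_\alpha$ at time $\alpha$ satisfies $\hat\nu_\alpha=e^{\alpha\psi}$.

\underline{Step 3: the symmetric pieces.} Since $E_2'<0$ away from the poles, we can write
\[
D(x)=bx+c-\sum_i\frac{b_i}{x+\chi_i},\qquad b>0,\quad b_i>0,\quad\chi_i>\theta_0^2,
\]
where the $-\chi_i$ are the zeros of $E_2$ and the sum may be empty. Thus $D'$ is completely monotone. Also $D>0$ on $[0,\infty)$, and $D(-\theta_0^2)\geq0$ because all nodes of $E_2$ are at least $\theta_0^2$. Partial fractions give
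\[
\frac{N(x)}{\theta_0^2}=b+\frac{D(-\theta_0^2)}{x+\theta_0^2}+\sum_i\frac{b_i}{(\chi_i-\theta_0^2)(x+\chi_i)},
\]
so $N$ is completely monotone as well.

For $\alpha>0$, the function $Ne^{-\alpha D}$ is therefore bounded and completely monotone, and it vanishes at infinity. It is the Laplace transform of a finite positive measure on $(0,\infty)$. Hence $N(\omega^2)e^{-\alpha D(\omega^2)}=\hat G_\alpha(i\omega)$ for a positive mixture $G_\alpha$ of centered Gaussian densities. Integrating $\hat G_\alpha$ and $\hat G_\alpha\hat\nu_\alpha$ over $\alpha$ gives the two expressions in \eqref{eq:resolvent}. The integrals converge, since $\int_0^\infty\|G_\alpha\|_1\dif\alpha=N(0)/D(0)=1$.
\end{proof}

\underline{Sufficiency of (a).} By Lemma~\ref{lem:levy}, $f$ is a probability density. This gives (d). It also gives (e), because the path in (e) equals $\lambda_0f*R$ up to a constant, where $R$ is extended to $\R$ by its defining formula. By \eqref{eq:slow}, $\Lambda_\TW=1$.

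To prove (b), let the target be symmetric single-peaked about $t_0$, and put $\varpi=-\dif\tilde R$. The convolution of $\varpi$ with a centered Gaussian is periodic, even about $t_0$, and nonincreasing on $[t_0,t_0+\tau/2]$. For smooth $\varpi$ this follows from the maximum principle: the derivative of the convolution solves the heat equation on that interval, vanishes at both endpoints, and is initially nonpositive. The general case follows by weak approximation. Therefore $G_\alpha*\varpi$ has the same three properties. Among intervals of a given length less than $\tau$, its integral is largest on the interval centered at $t_0$.

Let $t_1<t_2<t_1+\tau$ and $\delta=(t_2-t_1)/2$. By Lemma~\ref{lem:levy},
\begin{align*}
S^\per_{t_1}-S^\per_{t_2}&=\lambda_0\int_0^\infty\!\!\int_\R\bigg(\int_{t_1-y}^{t_2-y}G_\alpha*\varpi\bigg)\nu_\alpha(\dif y)\dif\alpha\\
&\leq\lambda_0\int_0^\infty\bigg(\int_{t_0-\delta}^{t_0+\delta}G_\alpha*\varpi\bigg)\dif\alpha=S^\nog_{t_0-\delta}-S^\nog_{t_0+\delta}\leq2\A[S^\nog].
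\end{align*}
Fubini's theorem applies because $\varpi$ has finite variation over a period and $\int_0^\infty\|G_\alpha\|_1\dif\alpha=1$. Taking $t_1$ at a maximum of $S^\per$ and $t_2$ at the next global minimum proves (b). Statement (c) is a special case of (b).

\underline{Necessity of (a).} Suppose that $\theta_{\min}<\theta_-$. By \eqref{eq:h} and \eqref{eq:F},
\[
\hat f(s)=\frac{\theta_0^2}{(\theta_+-s)(\theta_-+s)(1-F(s))}.
\]
The points $\theta_+$ and $-\theta_-$ are poles of $F$, so the poles of $\hat f$ are exactly the points of $Z$. Partial fractions give
\begin{equation}\label{eq:tail}
f(t)=-\sum_{z\in Z,\ z<0}\frac{\theta_0^2\,e^{zt}}{(\theta_+-z)(\theta_-+z)F'(z)},\qquad t>0 .
\end{equation}

On $(-\theta_{\min},0]$ the function $F$ has no pole and increases to $F(0)=0$, so this interval contains no root. Let $-d$ be the nearest pole of $F$ to the left of $-\theta_{\min}$. Then $d\leq\theta_-$, and $F$ increases from $-\infty$ to $+\infty$ on $(-d,-\theta_{\min})$. The largest negative root therefore lies in $(-\theta_-,-\theta_{\min})$. Its term in \eqref{eq:tail} is negative, and it dominates the others as $t\to\infty$. Hence $f(t)<0$ and $U(t)=1-\int_t^\infty f>1$ for all large $t$.

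By \eqref{eq:slow}, $\Lambda_\TW=\osc U>1$, so (b) and (c) fail. A TWAP target has $\osc\tilde R=\Delta$, so \eqref{eq:slow} shows that (d) fails too. Finally, fix $t$ with $f(t)<0$. By \eqref{eq:drift}, for a TWAP target the path in (e) has derivative $-\lambda_0\Delta\sum_mf(t+m\tau)$ at $t$. This is positive for large $\tau$, so (e) fails.\qed

\section{Conclusion}

In the periodic regime of the major-minor liquidation game, front-running always lowers the variance of the price oscillation, but it can raise the amplitude. With $M$ classes of minor traders the sharp bound on the increase is a factor of $2M+1$. With arbitrarily many classes, the worst case grows like $1/\pi$ times the logarithm of the spread of their horizons. For TWAP targets, damping at every period is decided by the most patient class through \eqref{eq:criterion}.

Two questions remain open. We have not found the best additive constant in Theorem~\ref{thm:log}. Also, the bound $M+1$ for TWAP targets is proved only in the limit of a long period, and we do not know whether it holds at every finite period.

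\end{document}
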